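\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\St}{\operatorname{St}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title[CBO with conflicting populations]{Global convergence of a fixed swarm in CBO\\ with conflicting populations and stochastic labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
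\keywords{Consensus-Based Optimization, stochastic labels, conflicting populations, premature convergence, Gibbs measure}

\begin{document}

\begin{abstract}
We study a Consensus-Based Optimization (CBO) model in $\R^d$, $d\ge2$, in which $m\ge2$ populations minimize different objectives. Agents change population at random, less often when their Gibbs weight is large. The noise is the usual multiplicative one, with $0<\varsigma^2d<2$. The objectives may be nonconvex. They are $C^2$ with bounded Hessian, obey growth conditions at infinity, and satisfy a Polyak--\L ojasiewicz inequality near their global minimizers. We assume that the populations start in conflict, in the sense that rivals have members in disjoint regular sublevel sets. Then any fixed number $N\ge m+1$ of agents suffices for global optimization: for large inverse temperature $n$, with high probability, every population comes within $\eps$ of its minimum and stays there for a time exponential in $n$. For a suitable switching rate, time $O(\log^3(1/\eps))$ and $n=O(\eps^{-1}\log(1/\eps))$ are enough, with constants depending on the landscapes and on the dimension. No agent has to start near a minimizer. For $N=m+1$ and fixed $n$, in a limit of weak noise, slow switching, and widely separated objectives, each population moves by an explicit Markov chain for which its Gibbs measure is exactly invariant and ergodic.
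\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO), introduced in \cite{Pinnau,CCTT}, minimizes a function $\cE\colon\R^d\to\R$ without using its derivatives. A swarm of $N$ agents evolves according to
\begin{equation}\label{e:cbo}
\de X^i_t=(f_t-X^i_t)\,\de t+\varsigma\|f_t-X^i_t\|\,\de B^i_t,
\qquad
f_t=\frac{\sum_jX^j_te^{-n\cE(X^j_t)}}{\sum_je^{-n\cE(X^j_t)}},
\end{equation}
where $n$ is the inverse temperature and the $B^i$ are independent Brownian motions. Drift and noise both vanish when the agents coincide, wherever this happens. A small swarm can therefore freeze far from the minimizer, which is known as \emph{premature convergence}.

The convergence theory mostly avoids this problem by taking many agents. Fornasier, Klock, and Riedl \cite{FKR} proved that, for $\varsigma^2d<2$ and $n$ large, the mean-field law comes close to the minimizer in finite time, provided the minimizer belongs to the initial support. The support condition was removed in \cite{FornasierSun}. Passing from such results to \eqref{e:cbo} requires $N$ to grow with the accuracy, even for separable objectives \cite{BRV}. Direct results on finite swarms, such as \cite{HaJinKim,ByeonHaWon}, rely on well-prepared data or on an agent that starts near the minimizer. One can also prevent collapse by using a noise that does not vanish. We refer to \cite{FHKM} for this approach and for an account of the state of the art.

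Almi, Baldi, Morandotti, and Solombrino \cite{ABMS} gave each agent an evolving information rate, which interpolates between two targets: the Gibbs average and the mean of the crowd. They extended the theorem of \cite{FKR} to this setting, and proposed three further directions: noise acting on the information variable, its interpretation as a label for possibly conflicting populations, and problems with several targets or objectives.

The present paper shows that these three ingredients, taken together, remove the need for a large swarm. We consider objectives $\cE_1,\dots,\cE_m$ and agents with positions $X^i_t\in\R^d$ and labels $\Lambda^i_t\in\{1,\dots,m\}$. The population $I_k=\{i:\Lambda^i=k\}$ has weights and consensus point
\[
p_i=\frac{e^{-n\cE_k(X^i)}}{\sum_{j\in I_k}e^{-n\cE_k(X^j)}}\quad(i\in I_k),
\qquad f^k=\sum_{i\in I_k}p_iX^i .
\]
Given a switching rate $b>0$, and writing $v^i=f^{\Lambda^i}-X^i$, the system is
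\begin{equation}\label{e:system}
\begin{dcases}
\de X^i_t=v^i_t\,\de t+\varsigma\|v^i_t\|\,\de B^i_t,\\
\Lambda^i\text{ jumps to each other label at rate }\frac{b\,(1-p_i)}{m-1}.
\end{dcases}
\end{equation}
Its two components are the following.
\begin{itemize}
\item Between jumps, each population runs the unmodified dynamics \eqref{e:cbo} for its own objective. There is no additive noise or memory, and positions never jump.
\item Agents of small weight tend to leave their population, and agents of large weight tend to stay. The last member of a population never leaves.
\end{itemize}
This is a variant of the model of \cite{ABMS}: the labels jump instead of solving a differential equation, each population averages over its own members, and the mean of the crowd is replaced by the targets of rivals. We say that two populations are \emph{in conflict} if, roughly, no point is at least as good for both as what they already hold. The precise condition is $(C)$ below.

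Our main results are the following.
\begin{itemize}
\item[$(i)$] \emph{Global convergence of a fixed swarm} (Theorem~\ref{t:main}). Let $d\ge2$, $0<\varsigma^2d<2$, and $N\ge m+1$. Assume that the objectives satisfy $(E1)$--$(E3)$ below, and that each population starts in conflict with another one. Then, for $n$ large and with high probability, every population reaches its global minimum up to $\eps$, and keeps this accuracy for a time exponential in $n$. The time needed is
\[
O\big(b^{-1}\eps^{-\kappa b}\log^2(1/\eps)\big),\qquad \kappa=1+\frac{N-m}{2-\varsigma^2d},\qquad \eps\le b\le1 .
\]
For $b=1/\log(1/\eps)$ this is $O(\log^3(1/\eps))$. Increasing $n$ and decreasing $b$ in stages gives, with high probability, convergence to the exact minima as $t\to+\infty$ (Corollary~\ref{c:exact}). For a single smooth objective a conflict can be created from any two points with different values, so three agents suffice (Corollary~\ref{c:single}).

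\item[$(ii)$] \emph{Emergence of the Gibbs measure} (Theorem~\ref{t:gibbs}). Let $N=m+1$ and keep $n$ fixed. In a limit of weak noise, slow switching, and widely separated objectives, each arrival moves population $k$ to the median of $e^{-n\cE_k}$ along a uniformly random ray. The Gibbs measure is exactly invariant and ergodic for this Markov chain, even when it is multimodal. By comparison, the consensus-based samplers of \cite{CBS,Bouillon} are exact for Gaussian targets but not in general.
\end{itemize}
We are not aware of an earlier result of the type $(i)$ for CBO with vanishing noise and $\varsigma^2d<2$.

The proof of $(i)$ combines three facts. At low temperature, the It\^o correction prevents the best value of a population from rising through a regular level. Hence rivals stay apart, and an agent that changes sides has a chance to start at a macroscopic distance from its new population. While approaching, it passes through all smaller distances, and at the right one it improves the best value by a fixed factor, with a probability bounded below independently of $n$.

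Several of the underlying ideas have a history. CBO with several objectives was studied in \cite{BHP,KST}, and label switching in \cite{MorSol} and, for optimization, in \cite{AFT}. Migration between populations \cite{Cohoon} and auxiliary objectives \cite{Knowles} are classical heuristics in evolutionary computation. Combining the retention of the best value with repeated exploration is the principle of random search \cite{SolisWets}, and sweeping through all scales is used in \cite{Golovin}. The chain in $(ii)$ is a relative of hit-and-run \cite{Smith} and of random pursuit \cite{SMG}. Those algorithms impose selection or line search, while here both have to be derived from \eqref{e:system}.

\medskip
\noindent{\bf Outlook.} Our analysis leaves the following questions open.
\begin{itemize}
\item The constants in Theorem~\ref{t:main} depend on the landscapes and on $d$, and we do not bound them polynomially in $d$. A rate with explicit dependence on $d$ is proved only for the limit chain and convex objectives (Proposition~\ref{p:convex}).
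\item Theorem~\ref{t:gibbs} comes without an error estimate, and we do not treat time discretization.
\item We do not determine the behaviour of populations that are not in conflict at the initial time.
\end{itemize}

\section{Preliminaries}

\subsection{Notation and assumptions}
Throughout the paper,
\[
d\ge2,\qquad m\ge2,\qquad N\ge m+1,\qquad s\coloneqq\varsigma^2d\in(0,2).
\]
We write $B_r(x)$ for open balls and $\E[U;A]$ for the expectation of $U$ on the event $A$. For every $k$ we make the following assumptions.
\begin{enumerate}
\item[$(E1)$] $\cE_k\in C^2(\R^d)$, its Hessian has operator norm at most $L$, and $\min\cE_k=0$.
\item[$(E2)$] There is $c_0>0$ such that $\cE_k(x)\ge c_0\|x\|$ and $\|\nabla\cE_k(x)\|\ge c_0$ outside a compact set.
\item[$(E3)$] There is $\mu>0$ such that $\|\nabla\cE_k\|^2\ge\mu\cE_k$ in a neighbourhood of $\cM_k\coloneqq\{\cE_k=0\}$.
\end{enumerate}
The normalization of the minimum does not affect \eqref{e:system}. Condition $(E3)$ holds if the global minimizers are nondegenerate, and it does not require uniqueness. Rotations and translations of the Rastrigin function satisfy all three conditions. The conflict is expressed as follows.
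\begin{enumerate}
\item[$(C)$] There are regular values $h_k>0$ of $\cE_k$ such that every $k$ has a \emph{rival} $k'$ with
\[
\{\cE_k\le h_k\}\cap\{\cE_{k'}\le h_{k'}\}=\emptyset .
\]
\end{enumerate}
A \emph{state} is a list of $N$ positions and labels in which every label occurs. It is \emph{admissible} if each population $k$ has a member in $\{\cE_k\le h_k\}$. The other agents may be anywhere. To a state we associate
\[
V\coloneqq\sum_{i=1}^N\|X^i\|^2,\qquad
F^k\coloneqq-\frac1n\log\sum_{i\in I_k}e^{-n\cE_k(X^i)},\qquad
\overline\cE{}^k\coloneqq\sum_{i\in I_k}p_i\,\cE_k(X^i).
\]
Since $\overline\cE{}^k-F^k=-\frac1n\sum_{i\in I_k}p_i\log p_i$, we have
\begin{equation}\label{e:softmin}
F^k\le\min_{i\in I_k}\cE_k(X^i)\le\overline\cE{}^k\le F^k+\frac{\log N}n .
\end{equation}
The \emph{best} member of a population is the one of least energy, with ties broken by index.

By compactness of the sublevel sets, after decreasing $\mu$ we may fix $\eta\in(0,\min\{1,h_1,\dots,h_m\})$ and $\delta_0>0$ with two properties. First, the sets $A_k\coloneqq\{\cE_k\le h_k+4\eta\}$ satisfy $\dist(A_k,A_{k'})\ge\delta_0$. Second, with $H\coloneqq\max_kh_k+4\eta$,
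\begin{equation}\label{e:PL}
\|\nabla\cE_k(x)\|^2\ge\mu\min\{\cE_k(x),H\}
\end{equation}
whenever $\cE_k(x)\in[0,4\eta]\cup[h_k,h_k+4\eta]$ or $x$ lies outside a fixed compact set. In Sections 2 and 3, the letters $c,C$ denote positive constants depending only on $d$, $N$, $\varsigma$, the objectives, and the levels $h_k$. We have
\begin{equation}\label{e:errorbound}
\dist(x,\cM_k)\le C\big(\sqrt{\cE_k(x)}+\cE_k(x)\big)\qquad\text{for every }x\in\R^d .
\end{equation}
Indeed, in $\{0<\cE_k\le4\eta\}$ the gradient flow satisfies $\frac{\de}{\de t}\sqrt{\cE_k}\le-\frac{\sqrt\mu}2\|\dot x\|$, so it converges to $\cM_k$ along a path of length at most $2\sqrt{\cE_k(x)/\mu}$. For larger energies, \eqref{e:errorbound} follows from $(E2)$.

\subsection{Well-posedness and a moment estimate}

\begin{proposition}\label{p:wp}
For every initial state, \eqref{e:system} defines a right-continuous strong Markov process $(\Xi_t)_{t\ge0}$, in which no population becomes empty. The switching times form a Poisson process of rate $b(N-m)$, independent of the Brownian motions. The numbers $\#I_k-1$ evolve like the occupation numbers of $N-m$ independent walkers, each jumping at rate $b$ to a uniformly chosen other label.
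\end{proposition}

\begin{proof}
With frozen labels the coefficients are locally Lipschitz. They grow at most linearly, because $f^k$ is a convex combination of positions. Hence the frozen equation has a unique global strong solution. The total rate of departure from population $k$ is $b\sum_{i\in I_k}(1-p_i)=b(\#I_k-1)$, whatever the positions. We therefore take an independent Poisson clock of rate $b(N-m)$ and solve the frozen equation between its rings. At each ring we select agent $i$ with probability $(1-p_i)/(N-m)$ and give it a uniformly chosen new label. All the statements follow from this construction.
\end{proof}

For $r=1,2$, let $\cG_r$ be the set of states with $F^k<h_k+r\eta$ for every $k$.

\begin{lemma}\label{l:moment}
Let $n\ge\eta^{-1}\log N$. Then $\|f^k\|\le C$ whenever $F^k<h_k+2\eta$. Moreover, there is a constant $C_1\ge1$ such that, for every stopping time $\zeta$ not exceeding the exit time from $\cG_2$,
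\begin{equation}\label{e:moment}
\E[V_t;\,t<\zeta]\le e^{-ct}V_0+C_1\qquad\text{for every }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By $(E2)$, $\|f^k\|\le C(1+\overline\cE{}^k)$, so the first claim follows from \eqref{e:softmin}. Switching does not change $V$. In $\cG_2$ the drift of $V$ is $\sum_i(2X^i\cdot v^i+s\|v^i\|^2)\le-cV+C$, since $s<2$. It\^o's formula for $e^{ct}V_t$, stopped at $\zeta$, gives \eqref{e:moment}.
\end{proof}

\section{Long-time behaviour and concentration}

In this section we assume $(E1)$--$(E3)$ and $(C)$, and we set $\kappa\coloneqq1+\frac{N-m}{2-s}$. The parameters satisfy
\begin{equation}\label{e:parameters}
0<\eps\le\eps_0,\qquad \eps\le b\le1,\qquad n\ge C_0\,\eps^{-1-\kappa b}\log(1/\eps).
\end{equation}

\begin{theorem}\label{t:main}
There exist $\eps_0,C_0,c,C>0$, depending only on $d$, $N$, $\varsigma$, the objectives, and the levels $h_k$, with the following property. If \eqref{e:parameters} holds, then
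\[
T_\eps\coloneqq C\,b^{-1}\eps^{-\kappa b}\log^2(1/\eps)\ \le\ T^*\coloneqq\exp\big(c\,n\,\eps^{1+\kappa b}\big),
\]
and for every admissible initial state
\begin{equation}\label{e:main}
\prob\Big(\overline\cE{}^k_t\le\eps\ \text{ for all }k\text{ and all }t\in[T_\eps,T^*]\Big)\ge1-\eps\,(1+V_0).
\end{equation}
On this event and at these times, the best member of population $k$ is within $C\sqrt\eps$ of $\cM_k$. If $\cM_k=\{x^*_k\}$, then also $\|f^k_t-x^*_k\|\le C\sqrt\eps$.
\end{theorem}

The constants $\eps_0$ and $C_0$ are chosen last, small and large respectively, and the other constants do not depend on them. Since $\log n\le\log(n\eps)+n\eps/C_0$, fixed powers of $n$ and of $1/\eps$ can be absorbed into a factor $e^{-cn\eps}$. We do so without further comment.

\subsection{An auxiliary system of two agents}
While the labels are frozen, a population with two members solves
\begin{equation}\label{e:pair}
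\de X^1=p\,\big(Z\,\de t+\varsigma\|Z\|\,\de B^1\big),\qquad
\de X^2=(1-p)\big(-Z\,\de t+\varsigma\|Z\|\,\de B^2\big),
\end{equation}
where $Z=X^2-X^1$ and $p$ is the weight of the second agent. The next lemma holds for arbitrary weights, and is therefore uniform in $n$.

\begin{lemma}\label{l:pair}
Let \eqref{e:pair} hold with deterministic initial data and a progressively measurable $p_t\in[0,1]$.
\begin{enumerate}
\item We have $\E\|Z_t\|^2\le e^{-(2-s)t}\|Z_0\|^2$ and
\[
\E\sup_{u\ge t}\|X^i_u-X^i_t\|\le\frac{4}{2-s}\,e^{-(2-s)t/2}\|Z_0\|,\qquad i=1,2 .
\]
\item For every $R\ge1$ there is $q_R>0$, depending only on $R,d,\varsigma$, with the following property. If $\|Z_0\|=r>0$ and both agents start within $Rr$ of a point $x^*$, then with probability at least $q_R$ one of them enters $B_{r/R}(x^*)$ by time $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The drift of $\|Z\|^2$ is $\big(-2+s(p^2+(1-p)^2)\big)\|Z\|^2\le-(2-s)\|Z\|^2$, which gives the first bound. By Doob's inequality, the left-hand side of the second is at most
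\[
\int_t^\infty\E\|Z_u\|\,\de u+2\Big(s\int_t^\infty\E\|Z_u\|^2\,\de u\Big)^{1/2}.
\]
Since $s(2-s)\le1$, this proves (1).

For (2), we translate and rescale so that $x^*=0$ and $r=1$. As $d\ge2$, there is a unit vector $e\perp X^1_0+X^2_0$ with $e\cdot X^1_0\ge0\ge e\cdot X^2_0$. Consider the segment from $X^1_0$ to $e/(2R)$ and the segment from $X^2_0$ to $-e/(2R)$. They lie on opposite sides of $e^\perp$ and can meet this hyperplane only at their starting points, which are distinct. Hence they are disjoint. The possible triples $(X^1_0,X^2_0,e)$ form a compact set, so the segments are at distance at least $3\delta$ for some $\delta=\delta(R,d)\in(0,\frac1{4R})$.

Let $u_i$ be the vector from the start to the end of the $i$-th segment. For $K\ge2$, set
\[
\alpha^1_t=K\int_0^tp_u\,\de u,\qquad \alpha^2_t=K\int_0^t(1-p_u)\,\de u,\qquad M^i_t=X^i_t-X^i_0-\alpha^i_tu_i .
\]
Let $\tau$ be the first time at which $\alpha^i=1$ or $\|M^i\|=\delta$ for some $i$. Since $\alpha^1_t+\alpha^2_t=Kt$, we have $\tau\le2/K$. On $[0,\tau]$ it holds that $\delta\le\|Z\|\le2R+1$, and
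\[
\de M^1=\varsigma p\|Z\|\Big(\de B^1+\frac{Z-Ku_1}{\varsigma\|Z\|}\,\de t\Big),\qquad
\de M^2=\varsigma(1-p)\|Z\|\Big(\de B^2-\frac{Z+Ku_2}{\varsigma\|Z\|}\,\de t\Big).
\]
The drifts in parentheses are bounded independently of $p$. Girsanov's theorem gives a probability $\mathbb Q$ under which the stopped processes $M^i$ are martingales, with $\E(\de\mathbb Q/\de\prob)^2\le C(K,R,d,\varsigma)$. We have $\E_{\mathbb Q}\|M^i_\tau\|^2\le4(2R+1)^2/K$. We fix $K$ so large that the event $A=\{\|M^1_\tau\|<\delta,\ \|M^2_\tau\|<\delta\}$ has $\mathbb Q(A)\ge\frac12$. On $A$ we have $\alpha^i_\tau=1$ for some $i$, and so $\|X^i_\tau\|<1/R$. By the Cauchy--Schwarz inequality, $\prob(A)\ge\mathbb Q(A)^2/\E(\de\mathbb Q/\de\prob)^2$, which concludes the proof.
\end{proof}

\subsection{Persistence of the best value}
A \emph{barrier} for population $k$ is a pair $(a,a')$ of one of the forms
\[
(h_k,\,h_k+\eta),\qquad(h_k+\eta,\,h_k+2\eta),\qquad(a,2a)\ \text{ with }\eps/32\le a\le\eta .
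\]
In all cases $a'-a\ge\eps/32$, $a'\le h_k+2\eta$, and \eqref{e:PL} holds on $\{a\le\cE_k\le2a'-a\}$. We set $t_*\coloneqq n\eps/(64b)$.

\begin{lemma}\label{l:barrier}
If $(a,a')$ is a barrier for population $k$ and $F^k_0\le a$, then
\[
\prob\big(F^k_t\ge a'\text{ for some }t\le t_*\big)\le e^{-cn\eps}.
\]
\end{lemma}

\begin{proof}
Let $\gamma=\min\{\frac12,\frac{\mu}{16LN}\}$ and $G=e^{\gamma nF^k}$. We estimate the generator applied to $G$ at a state with $F^k<a'$. Sums run over $I_k$, and we abbreviate $E_i=\cE_k(X^i)$ and $g_i=\nabla\cE_k(X^i)$. From $\nabla_{x^i}G=\gamma nGp_ig_i$ and $\nabla_{x^i}p_i=-np_i(1-p_i)g_i$, the diffusion part of the generator is
\begin{equation}\label{e:DG}
\mathcal DG=\gamma nG\sum_ip_i\Big[g_i\cdot v^i+\frac{\varsigma^2}2\|v^i\|^2\Big(\Delta\cE_k(X^i)-n\big(1-(1+\gamma)p_i\big)\|g_i\|^2\Big)\Big].
\end{equation}
We have $\frac{\varsigma^2}2\Delta\cE_k\le L$. Since $\sum_ip_iv^i=0$,
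\[
\sum_ip_i\,g_i\cdot v^i=\sum_ip_i\big(g_i-\nabla\cE_k(f^k)\big)\cdot v^i\le L\sum_ip_i\|v^i\|^2 .
\]
Let $j$ be the best member. Then $p_j\ge1/N$ and $p_jv^j=-\sum_{i\ne j}p_iv^i$, so by the Cauchy--Schwarz inequality
\[
p_j\|v^j\|^2\le(N-1)\sum_{i\ne j}p_i\|v^i\|^2 .
\]
The factor $1-(1+\gamma)p_i$ is at least $-\gamma$ for $i=j$. For $i\ne j$ it is at least $\frac14$, because $p_i\le\frac12$. Moreover, $(E1)$ and \eqref{e:softmin} give $\|g_j\|^2\le2LE_j\le2L\min\{E_i,H\}$ for every $i$. Inserting these bounds into \eqref{e:DG} and using the choice of $\gamma$, we obtain
\begin{equation}\label{e:DG2}
\mathcal DG\le\gamma nG\sum_{i\ne j}p_i\|v^i\|^2\Big[2LN-\frac{n\varsigma^2}8\Big(\|g_i\|^2-\frac\mu2\min\{E_i,H\}\Big)\Big].
\end{equation}

If $E_i\ge a$ and \eqref{e:PL} holds at $X^i$, the square bracket is negative, because $na\ge n\eps/32$ is large. Every remaining agent lies in a fixed compact set. For such an agent, $\|v^i\|\le C$ by Lemma~\ref{l:moment}, and the bracket is at most $Cn$. Furthermore, one of two cases occurs. Either $E_i<a$, and then $G\le e^{\gamma na}$ by \eqref{e:softmin}. Or $E_i>2a'-a$, and then $p_i=e^{-n(E_i-F^k)}\le e^{-n(a'-a)}$. In both cases $Gp_i\le e^{\gamma na}$. Thus \eqref{e:DG2} yields $\mathcal DG\le Cn^2e^{\gamma na}$.

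We turn to the jumps. An arrival decreases $G$, and the departure of agent $i$ multiplies it by $(1-p_i)^{-\gamma}$. Since $x^{1-\gamma}-x\le\gamma(1-x)$ on $[0,1]$, the jump part of the generator is at most
\[
bG\sum_i\big((1-p_i)^{1-\gamma}-(1-p_i)\big)\le\gamma bG .
\]
Let $\tau$ be the first time at which $F^k\ge a'$. Stopped at $\tau$, the process $e^{-\gamma bt}G_t-Cn^2e^{\gamma na}t$ is a local supermartingale, bounded below on $[0,t_*]$. Since $t_*\le n$, it follows that
\[
\prob(\tau\le t_*)\le(1+Cn^2t_*)\,e^{\gamma bt_*-\gamma n(a'-a)}\le Cn^3e^{-\gamma n\eps/64}\le e^{-cn\eps}.\qedhere
\]
\end{proof}

\subsection{Improvement by an agent of the rival population}
A \emph{level} for population $k$ is a number $h\in[\eps/4,\eta]\cup\{h_k+\eta\}$. We write $\bar h\coloneqq\min\{h,\eta\}$. The next proposition is the only place where the conflict is used.

\begin{proposition}\label{p:progress}
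There exist a time $S$ and a number $q\in(0,\frac12]$, with
\begin{equation}\label{e:Sq}
\tfrac12\log(1/\eps)\le S\le C\,b^{-1}\eps^{-b},\qquad q\ge c\,\eps^{(\kappa-1)b},
\end{equation}
such that the following holds for every $k$ and every level $h$. If $\Xi_0\in\cG_1$, $V_0\le8C_1$, and $F^k_0\le h$, then $\prob(F^k_S\le\bar h/4)\ge q$.
\end{proposition}

\begin{proof}
For a constant $\rho\in(0,\min\{1,\delta_0/4\})$, chosen in Step 2, we set
\[
t_1\coloneqq\frac1{2-s}\log\frac{32}{\rho^4\eps},\qquad S\coloneqq\frac2b+t_1+1 .
\]
The bounds on $S$ follow from $1+b\log(1/\eps)\le\eps^{-b}$. In particular $S\le t_*$. Let $\zeta$ be the first time at which $\Xi\notin\cG_2$ or $F^k\ge2h$. For $h=h_k+\eta$ the second condition implies the first. Lemma~\ref{l:barrier} gives
\begin{equation}\label{e:zeta}
\prob(\zeta\le t_*)\le(m+1)e^{-cn\eps}.
\end{equation}

\noindent{\bf Step 1: population $k$ is reduced to one agent.}
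Let $\Omega_1$ be the event that at time $1/b$ the rival population $k'$ has $N-m+1\ge2$ members, so that every other population has one. By Proposition~\ref{p:wp}, $\prob(\Omega_1)\ge(e(m-1))^{-(N-m)}$. Let $\sigma$ be the first switching time after $1/b$. Call a time $t\in[1/b,2/b]$ \emph{active} if $\Omega_1$ holds and $t<\min\{\sigma,\zeta\}$. Since $\prob(\sigma>2/b\mid\Omega_1)=e^{-(N-m)}$, estimate \eqref{e:zeta} shows that the expected amount of active time is at least $c_1/b$, with $c_1>0$ independent of $\rho$. At active times, population $k$ is a single agent at rest at a point $y\in A_k$.

\smallskip
\noindent{\bf Step 2: a newcomer arrives at a macroscopic distance.}
Call an active time \emph{crowded} if all members of population $k'$ other than the best lie in $B_\rho(y)$. At such a time the best member has energy at most $h_{k'}+3\eta$. The others lie outside $A_{k'}$, so their weights are at most $e^{-n\eta}$. Therefore $f^{k'}$ is within $Ce^{-n\eta}$ of $A_{k'}$, and there is an agent with $X^i\in B_\rho(y)$ and $\|v^i\|\ge\delta_0/2$.

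The function $\phi(x)=(\rho^2+\|x-y\|^2)^{1/2}$ is convex and $1$-Lipschitz, and $\Delta\phi\ge1/(2\rho)$ on $B_\rho(y)$. By Lemma~\ref{l:moment}, $\E[\sum_i\|v^i_t\|^2;\,t<\zeta]\le C$. Hence, over the interval of active times, both the expected displacement of each agent and $\E\int\|v^i\|\,\de t$ are at most $C/b$. It\^o's formula for $\sum_i\phi(X^i)$ on this interval gives
\[
\frac{\varsigma^2}2\cdot\frac{\delta_0^2}4\cdot\frac1{2\rho}\ \E\big|\{t\text{ crowded}\}\big|\le\frac Cb .
\]
By \eqref{e:moment}, the expected amount of active time with $V_t>\rho^{-2}$ is at most $C\rho^2/b$. These constants do not depend on $\rho$. We fix $\rho$ so small that the active times which are not crowded and satisfy $V_t\le\rho^{-2}$ have expected measure at least $c_1/(2b)$.

At each of these times, some member of population $k'$ with weight at most $\frac12$ lies outside $B_\rho(y)$. It joins population $k$ at rate at least $\frac b{2(m-1)}$. Integrating this intensity, we find that with probability at least $\frac{c_1}{4(m-1)}$ we have $\sigma\le2/b$, and at time $\sigma$ population $k$ is a pair with
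\begin{equation}\label{e:gap}
\rho\le\|Z_\sigma\|\le2/\rho .
\end{equation}

\noindent{\bf Step 3: the pair improves its best value.}
Assume \eqref{e:gap}, and consider the evolution after $\sigma$ with frozen labels. Let $r=\rho\,\bar h^{1/2}\le\rho$. By Lemma~\ref{l:pair}(1), the conditional expectation of $\|Z_{\sigma+t_1}\|^2$ is at most $\rho^2\eps/8\le r^2/2$. So, with probability at least $\frac12$, $\|Z\|$ equals $r$ at some first time in $[\sigma,\sigma+t_1]$.

Suppose that $F^k<2h$ at that time. Then the better agent has energy at most $3h\le C\bar h$. By \eqref{e:errorbound}, both agents are within $Rr$ of some $x^*\in\cM_k$, where $R$ is a constant. We enlarge $R$ so that $L/(2R^2)\le\frac18$, which gives $\cE_k\le\bar h/8$ on $B_{r/R}(x^*)$. By Lemma~\ref{l:pair}(2), with probability at least $q_R$ we have $F^k\le\bar h/8$ within one more unit of time.

Independently of the frozen evolution, no switch occurs in $(\sigma,\sigma+t_1+1]$ with probability $e^{-b(N-m)(t_1+1)}\ge c\,\eps^{(\kappa-1)b}$. Altogether, with probability at least $c\,\eps^{(\kappa-1)b}$, either $\zeta\le S$ or $F^k\le\bar h/8$ at some time in $[0,S]$. We discard the first alternative by \eqref{e:zeta}. In the second, we apply the strong Markov property and Lemma~\ref{l:barrier} with the barrier $(\bar h/8,\bar h/4)$. This gives
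\[
\prob(F^k_S\le\bar h/4)\ge c\,\eps^{(\kappa-1)b}-(m+2)e^{-cn\eps},
\]
and by \eqref{e:parameters} the last term is at most half of the first.
\end{proof}

We now iterate this estimate. Excursions of $V$ are handled by the weight used in the proof of Harris' theorem in \cite{HairerMattingly}. From now on, $\tau$ denotes the exit time from $\cG_1$. For a level $h$ and integers $j\ge0$, $J\ge1$, we define the \emph{stalling event}
\[
\St_k(h,j,J)\coloneqq\big\{\tau>(j+J)S,\ \text{ and }\ \bar h/4<F^k_{iS}\le h\ \text{ for }i=j+1,\dots,j+J\big\}.
\]

\begin{lemma}\label{l:stall}
For every initial state, $\prob(\St_k(h,j,J))\le C(1+V_0)\,e^{-qJ/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of states in $\cG_1$ with $\bar h/4<F^k\le h$, and let $U=qV/(2C_1)$. As $S$ is large, \eqref{e:moment} gives $\E[U_S;\,\tau>S]\le\frac12U_0+\frac q2$. Hence, for $\Xi_0\in\mathcal U$,
\[
\E[1+U_S;\ \tau>S,\ \Xi_S\in\mathcal U]\le\prob(\Xi_S\in\mathcal U)+\tfrac q2+\tfrac12U_0\le1-\tfrac q2+\tfrac34U_0\le\big(1-\tfrac q2\big)(1+U_0).
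\]
The second inequality follows from Proposition~\ref{p:progress} if $V_0\le8C_1$, and from $U_0\ge4q$ otherwise. We apply this bound $J-1$ times by the Markov property, and use \eqref{e:moment} at time $(j+1)S$.
\end{proof}

\subsection{Convergence to the global minima}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $J=\lfloor t_*/S\rfloor$ and $J'=\lceil6q^{-1}\log(1/\eps)\rceil$. By \eqref{e:Sq}, $qJ\ge c\,n\eps^{1+\kappa b}$. For population $k$ we define
\[
(a_0,\ell_0)=(h_k,\,h_k+\eta),\qquad(a_i,\ell_i)=(2^{-i}\eta,\,2^{1-i}\eta)\quad\text{for }1\le i\le i_*,
\]
where $i_*$ is determined by $\ell_{i_*}\in(\eps/4,\eps/2]$. Each $(a_i,\ell_i)$ is a barrier and each $\ell_i$ is a level. Moreover $\bar\ell_i/4\le a_i$, and $\bar\ell_i/4\le a_{i+1}$ for $i<i_*$. We call the multiples of $S$ \emph{grid times}. For all $k$, all $i\le i_*$, and all $j$ with $jS\le T^*$, we discard the following events:
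\begin{enumerate}
\item[(a)] $F^k_{jS}\le a_i$, and $F^k\ge\ell_i$ at some time in $[jS,(j+J)S]$;
\item[(b)] $\St_k(\ell_i,j,J)$;
\item[(c)] $\St_k(\ell_i,iJ',J')$.
\end{enumerate}
By Lemmas~\ref{l:barrier} and~\ref{l:stall}, their total probability is at most
\[
C(1+V_0)\log(1/\eps)\,\Big(T^*\exp\big(-c_2n\eps^{1+\kappa b}\big)+\eps^3\Big)
\]
for a constant $c_2>0$. We choose $T^*=\exp(\frac12c_2n\eps^{1+\kappa b})\ge\eps^{-c_2C_0/2}$. For $C_0$ large and $\eps_0$ small, the total probability is then at most $\eps(1+V_0)$. By \eqref{e:Sq}, we can choose the constant in $T_\eps$ so that $i_*J'S\le T_\eps$. Also, $T_\eps\le\eps^{-\kappa-2}\le T^*$. From now on we work outside the discarded events.

We claim that, for $t\le\min\{\tau,T^*\}$,
\begin{equation}\label{e:claim}
\text{if $F^k\le a_i$ at some grid time $t_0\le t$, then $F^k_t<\ell_i$.}
\end{equation}
Otherwise, let $t$ be the first time after $t_0$ with $F^k_t\ge\ell_i$, and let $jS$ be the last grid time before $t$ with $F^k_{jS}\le a_i$. Since (a) is excluded, $(j+J)S<t\le\tau$. At the $J$ grid times following $jS$ we then have $a_i<F^k<\ell_i$. This implies (b), a contradiction.

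The initial state is admissible, so $F^k_0\le a_0$ for every $k$. If $\tau\le T^*$, then $F^k_\tau\ge\ell_0$ for some $k$, against \eqref{e:claim}. Hence $\tau>T^*$.

We now show by induction that $F^k\le a_i$ at some grid time not later than $iJ'S$. This holds for $i=0$. If it holds for some $i<i_*$, then $F^k<\ell_i$ on $[iJ'S,T^*]$ by \eqref{e:claim}. Since (c) is excluded, at one of the next $J'$ grid times we have $F^k\le\bar\ell_i/4\le a_{i+1}$.

Taking $i=i_*$ in \eqref{e:claim}, we get $F^k<\eps/2$ on $[T_\eps,T^*]$, and \eqref{e:softmin} yields \eqref{e:main}. The last two assertions follow from \eqref{e:softmin} and \eqref{e:errorbound}, using $\|f^k-x^*_k\|\le\sum_ip_i\|X^i-x^*_k\|$ and Jensen's inequality for the second.
\end{proof}

Changing the parameters in stages, we obtain exact convergence on an infinite time horizon.

\begin{corollary}\label{c:exact}
Let the initial state be admissible and let $j_0$ be large. Run \eqref{e:system} in consecutive stages $j=j_0,j_0+1,\dots$. In stage $j$, take $b=1/j$ and $n=\lceil C_0\,j\,2^{j+\kappa}\rceil$, for the duration $T_{2^{-j}}$ given by Theorem~\ref{t:main}. Then, with probability at least $1-C2^{-j_0}(1+V_0)$,
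\[
\overline\cE{}^k_t\le9\exp(-c\,t^{1/4})\qquad\text{for all $k$ and all times $t$ after the first stage.}
\]
On this event $f^k_t\to x^*_k$ as $t\to+\infty$ whenever $\cM_k=\{x^*_k\}$.
\end{corollary}

\begin{proof}
Stage $j$ satisfies \eqref{e:parameters} with $\eps=2^{-j}$, since $\eps^{-\kappa b}=2^\kappa$. Its duration is a constant times $j^3$. Call a stage successful if none of the events (a)--(c) occurs for it, as far as they are determined by the end of the stage. The proof above uses only these to draw its conclusions up to that time. Thus a successful stage stays in $\cG_1$ and ends in an admissible state.

By \eqref{e:moment}, the expectation of $V$ at the start of stage $j$, on the event that all earlier stages were successful, is at most $V_0+2C_1$. So stage $j$ is the first to fail with probability at most $2^{-j}(1+V_0+2C_1)$, and we sum over $j\ge j_0$.

Suppose that all stages succeed. For $j>j_0$, stage $j$ starts with $F^k\le2\eps$. Applying \eqref{e:claim} with $a_i\in[2\eps,4\eps)$, we get $F^k<8\eps$, and hence $\overline\cE{}^k\le9\cdot2^{-j}$, throughout that stage. Since it ends before time $Cj^4$, the conclusion follows.
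\end{proof}

\section{Strong conflict and the Gibbs measure}

We now fix $n>0$ and take $N=m+1$. Only $(E1)$ and $(E2)$ are assumed, and constants may depend on $n$. The weight $\omega_k\coloneqq e^{-n\cE_k}$ and its gradient decay exponentially. Let $\pi_k$ be the probability measure with density proportional to $\omega_k$. For $y\in\R^d$ and $\theta\in\Sph$, we define the \emph{ray median} $\Psi_k(y,\theta)\coloneqq y+\varrho_k(y,\theta)\theta$ by
\begin{equation}\label{e:median}
\int_0^{\varrho_k(y,\theta)}\omega_k(y+r\theta)\,\de r=\frac12\int_0^\infty\omega_k(y+r\theta)\,\de r .
\end{equation}
The function $\varrho_k$ is positive, and it is $C^1$ by the implicit function theorem. Let $P_k(y,\cdot)$ be the law of $\Psi_k(y,\theta)$ when $\theta$ is uniform on $\Sph$.

Fix distinct points $z_1,\dots,z_m$ and arbitrary points $y^1,\dots,y^m$ of $\R^d$. We consider \eqref{e:system} with the objectives $\cE_k(\cdot-Dz_k)$, where $D$ is large. Initially, agent $k\le m$ has label $k$ and position $Dz_k+y^k$, while agent $m+1$ has label $1$ and position $Dz_2$. Let $Dz_k+Y^k_j$ be the position of the agent that remains in population $k$ after the $j$-th departure from it.

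\begin{theorem}\label{t:gibbs}
In the limit
\begin{equation}\label{e:limit}
\varsigma\to0,\qquad\varsigma^2\log D\to+\infty,\qquad b\log D\to0,
\end{equation}
the sequences $(Y^k_j)_{j\ge1}$, $k=1,\dots,m$, converge in finite-dimensional distributions to independent Markov chains with kernels $P_k$ and starting points $y^k$. The Gibbs measure $\pi_k$ is invariant and ergodic for $P_k$. In particular, for Lebesgue-almost every $y^k$, the empirical measures of the $k$-th limit chain converge narrowly to $\pi_k$, almost surely.
\end{theorem}

We drop the index $k$, and first describe a single visit.

\begin{lemma}\label{l:visit}
Let $(X^1,X^2)$ solve \eqref{e:pair} with $p=\omega(X^2)/(\omega(X^1)+\omega(X^2))$, and let $\sigma$ be an independent exponential time of rate $b$. Assume \eqref{e:limit}, $X^1_0\to y$, and $\log\|X^2_0\|/\log D\to1$. Then $(X^1_\sigma,X^2_\sigma)$ converges in law to $(Y,Y)$, where $Y$ has law $P(y,\cdot)$.
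\end{lemma}

\begin{proof}
With $\alpha=p^2+(1-p)^2$, the drift of a smooth function $u(Z)$ is $-Z\cdot\nabla u+\frac{\varsigma^2\alpha}2\|Z\|^2\Delta u$. Fix $R\ge1$, and let $\tau_R$ be the first time at which $\|Z\|=R$ or $\|X^1-y\|=1$. The constants below are independent of $R,\varsigma,D,b$.

\smallskip
\noindent{\bf Step 1: the resident hardly moves before $\tau_R$.}
For small $\varsigma$, the drift of $\log\|Z\|$ is at most $-\frac12$, and that of $\|Z\|^{-1}$ is at least $\frac12\|Z\|^{-1}$. Hence
\begin{equation}\label{e:occupation}
\E\tau_R\le2\log\|Z_0\|,\qquad\E\int_0^{\tau_R}\|Z\|^{-1}\,\de t\le\frac2R .
\end{equation}
Before $\tau_R$ we have $p\le\omega(X^2)/\omega(X^1)\le C\|Z\|^{-2}$. By \eqref{e:pair}, \eqref{e:occupation}, and Doob's inequality,
\[
\E\sup_{t\le\tau_R}\|X^1_t-X^1_0\|\le CR^{-1/2}.
\]
In particular, $\|Z_{\tau_R}\|=R$ with probability at least $1-CR^{-1/2}$.

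\smallskip
\noindent{\bf Step 2: the direction of approach becomes uniform.}
Let $\chi$ be a spherical harmonic with $\Delta_{\Sph}\chi=-\nu\chi$, $\nu>0$, and $|\chi|\le1$. Let $\beta$ be the positive root of
\[
\beta+\frac{\varsigma^2}2\big(\beta(\beta+2-d)-\nu\big)=0 .
\]
Then $\beta\sim\nu\varsigma^2/2$ as $\varsigma\to0$. For $u(z)=\|z\|^{-\beta}\chi(z/\|z\|)$, the drift of $u(Z)$ equals $\beta(1-\alpha)u=2\beta p(1-p)u$. By \eqref{e:occupation} and \eqref{e:limit},
\[
|\E\,u(Z_{\tau_R})|\le\|Z_0\|^{-\beta}+C\beta\to0 .
\]
Let $\Theta_R=Z_{\tau_R}/\|Z_{\tau_R}\|$. Since $R^{-\beta}\to1$, Step 1 gives $\limsup|\E\chi(\Theta_R)|\le CR^{-1/2}$. Spherical harmonics span a dense subspace of $C(\Sph)$. Therefore, taking first the limit \eqref{e:limit} and then $R\to\infty$, the pair $(X^1_{\tau_R},\Theta_R)$ converges in law to $(y,\theta)$ with $\theta$ uniform.

\smallskip
\noindent{\bf Step 3: the two agents merge at the median.}
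Consider \eqref{e:pair} with $\varsigma=0$ and initial data $(x,x+R\theta)$. Its solution is $X^i=x+r_i\theta$, where $r_1$ increases, $r_2$ decreases, and $r_2-r_1=Re^{-t}$. With $W(r)=\int_0^r\omega(x+u\theta)\,\de u$, we compute
\[
\frac{\de}{\de t}\big(W(r_1)+W(r_2)\big)=\big(\omega(X^1)p-\omega(X^2)(1-p)\big)(r_2-r_1)=0 .
\]
So both agents tend to the point $\Psi^R(x,\theta)=x+r\theta$ determined by $2W(r)=W(R)$.

As $\varsigma\to0$, the solution of \eqref{e:pair} with these initial data converges in probability to this deterministic solution, uniformly on bounded time intervals and for $(x,\theta)$ in compact sets. By Lemma~\ref{l:pair}(1), the convergence is uniform on $[0,+\infty)$. By \eqref{e:occupation} and $b\log D\to0$, we have $\sigma-\tau_R\to+\infty$ in probability. Thus, on $\{\|Z_{\tau_R}\|=R\}$,
\[
X^i_\sigma-\Psi^R(X^1_{\tau_R},\Theta_R)\to0\quad\text{in probability},\qquad i=1,2 .
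\]
Finally, $\Psi^R\to\Psi$ locally uniformly as $R\to\infty$, and Steps 1 and 2 conclude the proof.
\end{proof}

\begin{lemma}\label{l:ergodic}
The measure $\pi$ is invariant and ergodic for $P$.
\end{lemma}

\begin{proof}
\noindent{\bf Invariance:}
Parametrize a line of direction $\theta$ by the quantile $u\in(0,1)$ of the restriction of $\omega$ to it. By \eqref{e:median}, the maps $\Psi(\cdot,-\theta)$ and $\Psi(\cdot,\theta)$ act on this line as
\begin{equation}\label{e:halving}
u\mapsto\frac u2\qquad\text{and}\qquad u\mapsto\frac{u+1}2 .
\end{equation}
Choosing one of the two with equal probabilities preserves the uniform law on $(0,1)$, which is the conditional law of $\pi$ on the line. Integrating over parallel lines and then over $\theta$, we get $\pi P=\pi$.

\smallskip
\noindent{\bf Ergodicity:}
Fix $y\in\R^d$. We claim that the $C^1$ map $(\theta,\theta')\mapsto\Psi(\Psi(y,\theta),\theta')$ has surjective differential at some point. Take a smooth path $(\theta_t)_{t\in[0,1]}$ in $\Sph$ with $\theta_0=-\theta_1$, and let $y_t=\Psi(y,\theta_t)$. Define
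\[
g_t(x)=\frac{\|x-y_t\|}{\varrho\big(y_t,(x-y_t)/\|x-y_t\|\big)},\qquad g_t(y_t)=0 .
\]
This function is continuous in $(t,x)$, and $g_t(x)=1$ exactly when $x\in\Psi(y_t,\Sph)$.

Let $u$ be the quantile of $y$ on the line through it with direction $\theta_1$. By \eqref{e:halving}, on this line the sets $\{g_0<1\}$ and $\{g_1\le1\}$ are the quantile intervals $(\frac u4,\frac{u+2}4)$ and $[\frac{u+1}4,\frac{u+3}4]$. Hence $g_0<1<g_1$ at the point of quantile $\frac u4+\frac18$, and so on an open subset of $\R^d$. By the intermediate value theorem, this open set lies in the image of the map $(t,\theta')\mapsto\Psi(y_t,\theta')$ defined on $(0,1)\times\Sph$. This is a $C^1$ map between manifolds of dimension $d$, so Sard's theorem gives a regular point. The claim follows.

We apply the inverse function theorem with the starting point as a parameter. It gives a neighbourhood $U$ of $y$, a nonempty open set $O$, and $c>0$ such that $P^2(y',A)\ge c\,|A\cap O|$ for all $y'\in U$ and all Borel sets $A$.

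Suppose now that $P\mathbf 1_A=\mathbf 1_A$ almost everywhere, so that also $P^2\mathbf 1_A=\mathbf 1_A$ almost everywhere. If $|U\cap A|>0$, then $|O\setminus A|=0$. If $|U\setminus A|>0$, then $|O\cap A|=0$. These cannot both hold, so $\mathbf 1_A$ is almost everywhere constant near every point. Since $\R^d$ is connected, $\pi(A)\in\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gibbs}]
At each time exactly one population has two members, and the other agents are at rest. By the construction in Proposition~\ref{p:wp}, the successive host populations form a random walk on $\{1,\dots,m\}$ that is independent of the remaining randomness. We condition on this walk. The visits last independent exponential times of rate $b$.

We argue by induction on the number of visits. In the coordinates of the host, the resident starts a visit at its last recorded position, which converges in law. The visitor starts at a tight distance from the centre $Dz_l$ of another population, hence at a distance of order $D$ from the host. By the strong Markov property and Lemma~\ref{l:visit}, at the end of the visit both agents are asymptotically at the same point, distributed according to the kernel of the host. The lemma applies along every convergent sequence of resident positions, so this convergence holds jointly with the past. This proves the first assertion. The others follow from Lemma~\ref{l:ergodic} and Birkhoff's theorem.
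\end{proof}

\section{Application to the minimization of a single objective}

For a single objective, condition $(C)$ can be arranged without any knowledge of the minimizers.

\begin{corollary}\label{c:single}
Let $d\ge2$ and $0<\varsigma^2d<2$. Let $\cE\in C^d(\R^d)$ satisfy $(E1)$--$(E3)$, and let $x,x'$ be any two points with $\cE(x)<\cE(x')$. Take $N=3$, $\cE_1=\cE$, and $\cE_2=\|\cdot-x'\|^2$. Start one agent at $x$ with label $1$, one at $x'$ with label $2$, and the third anywhere with either label. Then the conclusions of Theorem~\ref{t:main} and Corollary~\ref{c:exact} hold, with constants depending on $d,\varsigma,\cE,x,x'$.
\end{corollary}

\begin{proof}
By Sard's theorem, $\cE$ has a regular value $h_1\in(\cE(x),\cE(x'))$. The closed set $\{\cE\le h_1\}$ does not contain $x'$, so it is disjoint from $\{\cE_2\le h_2\}$ for small $h_2>0$. Thus $(C)$ holds and the initial state is admissible. The function $\cE_2$ satisfies $(E1)$--$(E3)$.
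\end{proof}

\begin{remark}
Switching cannot be dispensed with. If $b=0$, a population with one member never moves. By Lemma~\ref{l:pair}(1), a member of a pair travels a distance $R$ with probability at most $4\|Z_0\|/((2-s)R)$, for every $n$ and every objective. The condition $N\ge m+1$ is also necessary, since for $N=m$ the system is at rest.
\end{remark}

We conclude with a rate for the limit chain whose dependence on the dimension is explicit. After its first step, the proof is the standard estimate for random pursuit \cite{SMG}.

\begin{proposition}\label{p:convex}
Let $\cE$ be convex, satisfy $(E1)$--$(E2)$, and fulfil $\|\nabla\cE\|^2\ge\mu\cE$ on $\R^d$. Then the chain $(Y_j)$ with kernel $P$ and starting point $y$ satisfies
\[
\E\,\cE(Y_j)\le\Big(1-\frac\mu{4Ld}\Big)^j\cE(y)+\frac{4Ld\log2}{\mu n}.
\]
\end{proposition}

\begin{proof}
Let $W(r)=\int_0^r\omega(y+u\theta)\,\de u$. The positive function $W'\circ W^{-1}$ is concave, because its derivative is $-n\,\theta\cdot\nabla\cE$, evaluated along the ray. Its value at the midpoint of its domain is therefore at least half its supremum. Hence
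\[
\cE(\Psi(y,\theta))\le\min_{r\ge0}\cE(y+r\theta)+\frac{\log2}n\le\cE(y)-\frac{(\theta\cdot\nabla\cE(y))_-^2}{2L}+\frac{\log2}n .
\]
The average of $(\theta\cdot\nabla\cE(y))_-^2$ over $\Sph$ is $\|\nabla\cE(y)\|^2/(2d)\ge\mu\cE(y)/(2d)$. The conclusion follows by iteration.
\end{proof}

\end{document}
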